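# Almost Sure Convergence of Filtering for First Kind Equations with Sequentially Sampled Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first kind integral equation with continuous kernel is sampled along a fixed sequence of points, with uncorrelated errors of equal variance. Assuming that the discrete eigenvalues are comparable to the continuous ones, Groetsch and Vogel gave the condition $\Gamma_n=\sum_i w_{\alpha_n}(\lambda_i)^2/\lambda_i=o(n)$ for convergence of filtering methods in expectation. Under the same assumption, with polynomially decaying eigenvalues and nonincreasing parameters $\alpha_n$, we show that the propagated error vanishes almost surely for every such noise if and only if $\sum_n\Gamma_n n^{-2}\log^2n<\infty$. Necessity holds for each individual kernel and sequence of points. For Hölder continuous kernels and points of polynomially small discrepancy, the result extends to exponential decay, and divergence is produced by pairwise independent errors $\pm\sigma$. Tikhonov regularization, spectral truncation and Landweber iteration are all covered.

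**1. Introduction.** Let $k$ be continuous on the unit square, and consider the equation

$$(1)\qquad (Kx)(s)=\int_0^1k(s,t)x(t)\,dt=f(s),\qquad 0\le s\le1 .$$

We suppose that $K$ has infinite rank and that (1) is solvable in $L^2[0,1]$. We write $x$ for the solution of least norm and $\lambda_1\ge\lambda_2\ge\dots>0$ for the nonzero eigenvalues of $K^*K$. When $f$ is known only through $n$ noisy point values, the problem is stabilized by damping its spectral components with a filter $w_\alpha(\lambda)$. Tikhonov regularization has $w_\alpha(\lambda)=\lambda/(\lambda+\alpha)$. Spectral truncation keeps the components with $\lambda\ge\alpha$. Landweber iteration with $J=1/\alpha$ steps has $w_\alpha(\lambda)=1-(1-\lambda)^J$.

How fast may $\alpha=\alpha_n$ decrease as data accumulate? Groetsch and Vogel [4] assumed that the errors are white, meaning centered and uncorrelated with a common variance, and that the eigenvalues of the sampled operator are uniformly comparable to the $\lambda_i$. Their condition for the propagated error to vanish in mean square is

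$$(2)\qquad \Gamma_n:=\sum_i w_{\alpha_n}(\lambda_i)^2/\lambda_i=o(n).$$

An observer who recomputes the solution after each new measurement has only one record of data, and needs convergence along that record. We determine when the conclusion of [4] can be strengthened in this way, with the noise model unchanged. For polynomial decay and nonincreasing $\alpha_n$, the exact condition for each of the three methods is

$$(3)\qquad \sum_n\frac{\log^2n}{n^2}\,\Gamma_n<\infty .$$

Thus $\Gamma_n\asymp n/\log^\beta n$ gives mean square convergence for all $\beta>0$, but guarantees almost sure convergence only for $\beta>3$.

The main result is the lower bound. For *every* kernel with polynomial decay and *every* sequence of points satisfying the eigenvalue hypothesis, failure of (3) yields a white noise for which the approximations are almost surely unbounded. If the kernel is Hölder continuous and the points have polynomially small discrepancy, exponential decay is covered too, and the noise can consist of pairwise independent fair signs. So even bounded, identically distributed, pairwise independent errors do not allow (3) to be weakened.

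Mean square results go back to Wahba [12], and general filters are treated in [1]. The rates of Blanchard and Mücke [2] and the heavy-tail bounds of Mollenhauer, Mücke, Meunier and Gretton [11] concern independent observations. Strong consistency with finitely many unknowns was studied by Lai, Robbins and Wei [8]. We know of no earlier necessary and sufficient condition for the present problem.

The factor $\log^2n$ is that of the Rademacher–Menshov theorem on scalar orthogonal series. Its sharpness there is due to Menshov and Tandori, and examples of constant modulus were given by Kashin; see [5]. These examples do not settle our question. Under polynomial decay a single singular direction carries a polynomially small share of the variance, and the weights of all old observations change whenever a new one arrives. We shall instead construct the noise from the singular vectors of a triangular matrix attached to the given problem. The connection between orthogonal series and triangular truncation goes back to Kwapień and Pełczyński [7].

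**2. Sequentially Sampled Noisy Data.** Fix points $s_1,s_2,\dots$ in $[0,1]$. The data are $d_j=f(s_j)+\varepsilon_j$, where $\varepsilon$ is a *white noise*: $E\varepsilon_j=0$ and $E\varepsilon_j\varepsilon_l=\sigma^2\delta_{jl}$ with $\sigma>0$. By homogeneity we take $\sigma=1$ in the proofs. Put

$$k_j=k(s_j,\cdot),\qquad S_n=\sum_{j\le n}k_j\otimes k_j,\qquad M_n(y)=\sum_{j\le n}y_jk_j ,$$

where $(u\otimes u)z=(u,z)u$. Let $\lambda_{1n}\ge\lambda_{2n}\ge\cdots$ be the eigenvalues of $S_n/n$, with orthonormal eigenfunctions $\varphi_{in}$ and with $\lambda_{in}=0$ for $i>n$. For a deterministic nonincreasing sequence $\alpha_n\to0$, define

$$z_n(y)=\sum_{\lambda_{in}>0}\frac{w_{\alpha_n}(\lambda_{in})}{n\lambda_{in}}\,(M_n(y),\varphi_{in})\,\varphi_{in}.$$

The approximation studied in [4] is $x_n=z_n(d)=Ex_n+z_n(\varepsilon)$.

The filter $w_\alpha$ is nondecreasing in $\lambda$, takes values in $[0,1]$, and tends to $1$ for each $\lambda>0$ as $\alpha\to0$. We also assume that, for positive constants $c_0$ and $C_0$,

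$$(4)\qquad w_\alpha(\alpha)\ge c_0,\qquad w_\alpha(\lambda)\le C_0\lambda/\alpha .$$

All three methods satisfy (4). For Landweber iteration we scale so that $\|k(s,\cdot)\|\le1$, and set $w_\alpha(\lambda)=1$ for $\lambda>1$.

Our hypothesis on the sampling is that, for some $a,b>0$ and all large $n$,

$$(5)\qquad \lambda_{in}\le b\lambda_i\quad(i\le n),\qquad\qquad \lambda_{in}\ge a\lambda_i\quad(i\le n,\ \lambda_i\ge n^{-2}).$$

This is weaker than the eigenvalue hypothesis in [4, Eq. (6)], which requires both inequalities for all $i\le n$. The assumptions made so far are in force throughout.

The deterministic part $Ex_n=w_{\alpha_n}(S_n/n)x$ has norm at most $\|x\|$. Its convergence to $x$ is treated in [4] under a hypothesis on the coefficients of $x$. It also converges whenever the points are equidistributed. Indeed, $S_n/n\to K^*K$ in norm in that case, and $\lambda(1-w_\alpha(\lambda))\to0$ uniformly on bounded sets. This gives convergence for $x$ in the range of $K^*K$, and hence in its closure. We therefore concentrate on $z_n(\varepsilon)$.

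Introduce

$$\nu(\alpha)=\#\{i:\lambda_i\ge\alpha\},\qquad U(\alpha)=\sum_{\lambda_i\ge\alpha}\frac1{\lambda_i},\qquad V(\alpha)=\sum_i\frac{\lambda_i}{(\lambda_i+\alpha)^2},$$

and note that

$$(6)\qquad U(\alpha)+\alpha^{-2}\sum_{\lambda_i<\alpha}\lambda_i\le4V(\alpha).$$

The letters $c,C$ denote positive constants independent of the sample size and of $\alpha$. We call the decay *regular* if, for small $\alpha$,

$$(7)\qquad V(\alpha)\le CU(\alpha),\qquad \nu(\alpha)\le C\alpha\log(1/\alpha)\,U(\alpha).$$

Both decay laws considered in [4] are regular. If $\lambda_i\asymp i^{-p}$ with $p>1$, then $\nu\asymp\alpha^{-1/p}$ and $U\asymp V\asymp\alpha^{-1-1/p}$. If $\lambda_i\asymp e^{-pi}$ with $p>0$, then $\nu\asymp\log(1/\alpha)$ and $U\asymp V\asymp1/\alpha$. By (4) we have $w_\alpha(\lambda)\le C\lambda/(\lambda+\alpha)$ and $c_0^2U(\alpha_n)\le\Gamma_n\le CV(\alpha_n)$. Regular decay thus gives $\Gamma_n\asymp V(\alpha_n)$.

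We shall work on blocks of sample sizes, with the penalty frozen on each block. Fix an integer $Q\ge\max\{2,\,2(b+1)/a\}$. Given an integer $m$ and $\alpha>0$, set

$$n=Qm,\qquad L=m\alpha,\qquad v=V(\alpha)/m,$$

and, for $j\le n$,

$$A_j=(S_j+L)^{-1},\qquad g_j=A_jk_j,\qquad h_j=(g_j,k_j),\qquad e_j(y)=A_jM_j(y).$$

We write $e_j^\alpha$ when the parameter needs to be shown. Observe that $0\le h_j<1$ and $\|g_j\|^2\le h_j/L$. The Sherman–Morrison formula gives the usual identities of recursive least squares (compare [9]):

$$(8)\qquad A_{j-1}k_j=\frac{g_j}{1-h_j},\qquad A_{j-1}-A_j=\frac{g_j\otimes g_j}{1-h_j},$$

$$(9)\qquad e_j=e_{j-1}+(Fy)_j\,g_j,\qquad\text{where}\quad (Fy)_j=y_j-(k_j,e_{j-1}),$$

$$(10)\qquad (e_j,M_j)-(e_{j-1},M_{j-1})=y_j^2-(1-h_j)(Fy)_j^2 .$$

To check (10), insert (9) and use $(g_j,M_{j-1})=(1-h_j)(k_j,e_{j-1})$.

LEMMA 1. *Let $m$ be large and $v\le1$. Then $\operatorname{tr}(A_m-A_n)\le Cv$. Moreover, every random vector $y$ with $Eyy^T\le I$ satisfies*

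$$\max_{m\le j\le n}E\|e_j(y)\|^2\le Cv,\qquad E\max_{m\le j\le n}\|e_j(y)\|^2\le Cv\log^2m .$$

*Proof.* Suppose $\lambda_i\ge\alpha$. By (6), $\lambda_i\ge1/(4m)$, and by the Schwarz inequality, $i^2\le U(\alpha)\sum_l\lambda_l\le Cm$. Hence both inequalities in (5) apply to this $i$ at all sample sizes from $m$ on. In the sums

$$\operatorname{tr}(A_m-A_n)=\sum_i\Big(\frac1{m\lambda_{im}+L}-\frac1{n\lambda_{in}+L}\Big),\qquad \operatorname{tr}(A_mS_mA_m)=\sum_i\frac{m\lambda_{im}}{(m\lambda_{im}+L)^2},$$

the $i$th terms are at most $1/(am\lambda_i)$ if $\lambda_i\ge\alpha$, and at most $Qb\lambda_i/(m\alpha^2)$ otherwise. By (6), both sums are at most $Cv$. In particular $E\|e_m\|^2\le Cv$.

For $j<l$, take traces on the span of $k_1,\dots,k_n$ and use $S_j=A_j^{-1}-L$ to obtain

$$\begin{aligned}E\|e_l-e_j\|^2&\le\operatorname{tr}(A_lS_lA_l-2A_lS_jA_j+A_jS_jA_j)\\&=\operatorname{tr}(A_j-A_l)-L\operatorname{tr}\big((A_j-A_l)^2\big)\le\operatorname{tr}(A_j-A_l).\end{aligned}$$

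This proves the bound for a single $j$.

The right side is additive over adjacent intervals, so the argument of Rademacher and Menshov applies. Each $e_j-e_m$ is a sum of increments over dyadic subintervals of $(m,n]$, with at most one interval of each length. There are at most $1+\log_2n$ lengths. For each length, the second moments of all increments total at most $\operatorname{tr}(A_m-A_n)$. The Schwarz inequality now gives

$$E\max_j\|e_j-e_m\|^2\le(1+\log_2n)^2\operatorname{tr}(A_m-A_n).\qquad\square$$

THEOREM 1. *Under the standing assumptions, and for any decay of the $\lambda_i$, the condition*

$$(11)\qquad\sum_nV(\alpha_n)\,n^{-2}\log^2n<\infty$$

*implies that $z_n(\varepsilon)\to0$ almost surely for every white noise $\varepsilon$.*

*Proof.* Since $V(\alpha_n)$ is nondecreasing, (11) is equivalent to

$$(12)\qquad\sum_r r^2Q^{-r}V(\alpha_{Q^r})<\infty .$$

Take $m=Q^r$ and $\alpha=\alpha_{Qm}$, so that $v\le1$ for large $r$. For $m<j\le Qm$ we have $w_{\alpha_j}(\lambda)/(j\lambda)\le C/(j\lambda+L)$, and therefore $\|z_j(\varepsilon)\|\le C\|e_j(\varepsilon)\|$. By Lemma 1 and (12), the sum over $r$ of $\max_{Q^r<j\le Q^{r+1}}\|z_j(\varepsilon)\|^2$ has finite expectation. Its terms thus tend to zero almost surely. $\square$

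**3. Construction of a Divergent Noise.** In this section the decay is regular, and at least one of the following holds.

(A) For some $p$ we have $\lambda_i\ge ci^{-p}$.

(B) For some $\gamma>0$ we have $\|k(s,\cdot)-k(s',\cdot)\|\le C|s-s'|^\gamma$, and every interval $I\subset[0,1]$ contains $n|I|+O(n^{1-\gamma})$ of the first $n$ points, uniformly in $I$.

Polynomial decay falls under (A), with no further demand on the kernel or the points.

Call $(m,\alpha)$ *admissible* if $m$ is sufficiently large, $\alpha\le m^{-1/4}$ and $v\le1$. For such a pair, (6) and (7) give $1\le\nu(\alpha)\le Cm\alpha\log(1/\alpha)$. This forces $\alpha\ge m^{-2}$, and a second use of (6) and (7) yields

$$(13)\qquad 1\le\nu(\alpha)\le CLv\log m .$$

We first show that no single observation has much influence. Put $h=\max_{m<j\le n}h_j$.

LEMMA 2. *There is $\eta>0$ such that $h\le m^{-\eta}$ for all admissible pairs. Under (B) we may also require $hL\le m^{-\eta}$.*

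*Proof.* Under (A), $\nu(\alpha)\ge cm^{1/(4p)}$, so (13) gives $L\ge cm^{1/(4p)}/\log m$. It remains only to note that $h_j\le\|k_j\|^2/L$.

Under (B) we may assume $\gamma\le1/4$. Put $\ell=m^{-\gamma/2}$. An interval of length $\ell$ containing $s_j$ contains at least $m\ell/2$ of the first $m$ points. Averaging over them, we get for every $z$

$$(k_j,z)^2\le\frac4{m\ell}(S_mz,z)+C\ell^{2\gamma}\|z\|^2\le C\Big(\frac1{m\ell}+\frac{\ell^{2\gamma}}L\Big)\big((S_j+L)z,z\big).$$

The choice $z=g_j$ gives $h_jL\le C(\alpha/\ell+\ell^{2\gamma})\le Cm^{-\gamma^2}$. Since $L\ge c/\log m$ by (13), we may take $\eta=\gamma^2/2$. $\square$

Let $N(B,t)$ be the number of singular values of a matrix $B$ that exceed $t$. The next lemma is a quantitative, finite-dimensional form of Krein's theorem on Volterra operators with nonnegative imaginary part (see [3]). The use of a perturbation determinant comes from that theory.

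LEMMA 3. *Let $u_1,\dots,u_q\in\mathbb R^\nu$ and $\tau=\sum\|u_j\|^2$. Let $B_{jl}=(u_j,u_l)$ for $l\le j$, and $B_{jl}=0$ for $l>j$. If $t>0$ and $t\ge\max\|u_j\|^2$, then*

$$N(B,t)\ge\frac\tau{8t}-\frac\nu2 .$$

*Proof.* Write the Gram matrix of the $u_j$ as $G=YY^T$, where $Y$ is $q\times\nu$. The matrix $H=\mathrm i(B-B^T)$ is Hermitian, and its spectrum is symmetric about zero. Let $n_+$ count its eigenvalues above $2t$. Then $2n_+=N(B-B^T,2t)\le2N(B,t)$, so it suffices to bound $n_+$. By right continuity we may assume that $2t$ is not an eigenvalue of $H$.

For $0\le\theta\le1$, the eigenvalues of $Z_\theta=H-2t+\mathrm i\theta G$ lie in the closed upper half-plane. Furthermore

$$\det Z_\theta=\det(H-2t)\prod_{l=1}^\nu(1+\mathrm i\theta\omega_l)\ne0,$$

where the $\omega_l$ are the real eigenvalues of $Y^T(H-2t)^{-1}Y$. Let $\Theta(\theta)$ be the sum of the arguments of the eigenvalues of $Z_\theta$, each taken in $[0,\pi]$. This is a continuous argument of $\det Z_\theta$, whence

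$$\Theta(1)-\Theta(0)=\sum_l\arctan\omega_l\ge-\pi\nu/2 .$$

Now $\Theta(0)=\pi(q-n_+)$. The matrix $Z_1$ is triangular with diagonal entries $-2t+\mathrm i\|u_j\|^2$, so

$$\Theta(1)=\pi q-\sum_j\arctan\frac{\|u_j\|^2}{2t}\le\pi q-\frac{\pi\tau}{8t},$$

because $\arctan\xi\ge\pi\xi/4$ on $[0,1]$. Thus $n_+\ge\tau/(8t)-\nu/2$. $\square$

We can now show that the maximal inequality of Lemma 1 is attained, up to a constant, on every admissible block.

LEMMA 4. *For each admissible pair there is a symmetric random vector $\xi$, supported on the indices $m<j\le n$, such that $E\xi\xi^T\le I$ and*

$$E\max_{m<j\le n}\|e_j(\xi)\|\ge c\sqrt v\,\log m .$$

*Under (B), it also satisfies $|\xi_j|\le\sqrt v$ for every $j$.*

*Proof.* All vectors $y$ in this proof are supported on $(m,n]$, and $|y|$ is the Euclidean norm. Let $\nu=\nu(\alpha)$, and let $P$ be the orthogonal projection onto the span of $\varphi_{1n},\dots,\varphi_{\nu n}$. Put $u_j=Pg_j$ and $\tau=\sum_{m<j\le n}\|u_j\|^2$. We have $h\le1/2$ by Lemma 2. Using (8), Ky Fan's inequality, (5) and the choice of $Q$, we find

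$$2\tau\ge\operatorname{tr}P(A_m-A_n)P\ge\sum_{i\le\nu}\Big(\frac1{m\lambda_{im}+L}-\frac1{n\lambda_{in}+L}\Big)\ge\frac{U(\alpha)}{2(b+1)m}.$$

Together with (7) and Lemma 1, this gives $cv\le\tau\le Cv$.

Form the matrix $B$ of Lemma 3 from the $u_j$. The map $F$ in (9) is triangular with unit diagonal, and the product $T=BF$ satisfies

$$(14)\qquad (Ty)_j=(u_j,e_j(y)).$$

Although $F$ may be badly conditioned, it is bounded below on a subspace of codimension at most $\nu$. Suppose that $PM_n(y)=0$. Since $n\lambda_{in}\le QbL$ for $i>\nu$, the singular value expansion of $y\mapsto M_n(y)$ gives

$$(e_n,M_n)\le\frac{Qb}{1+Qb}|y|^2 .$$

Summing (10), we get $|Fy|^2\ge|y|^2-(e_n,M_n)\ge|y|^2/(1+Qb)$. The minimax principle and Lemma 3 therefore yield

$$N(T,t)\ge N\big(B,t\sqrt{1+Qb}\,\big)-\nu\ge\frac{cv}t-\frac{3\nu}2\qquad(t\ge h/L).$$

By (13), the right side is at least $cv/(2t)$ if also $t\le c'/(L\log m)$, for a suitable $c'>0$.

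Let $T=\sum_i\mu_i\phi_i\psi_i^T$ be a singular value decomposition, and set

$$t_0=m^{-\eta/8}/L,\qquad W=\sum_{\mu_i>t_0}\psi_i\phi_i^T .$$

Then $t_0\ge h/L$, $WW^T\le I$, and

$$(15)\qquad\operatorname{tr}TW=\sum_{\mu_i>t_0}\mu_i\ge\int_{t_0}^{c'/(L\log m)}N(T,t)\,dt\ge cv\log m .$$

Denote the columns of $W$ by $W_j$. If $u_j=0$, then the $j$th row of $T$ vanishes, and so does $W_j$. For each remaining $j$, let

$$\xi=\pm\sqrt\tau\,W_j/\|u_j\|,\qquad\text{each sign with probability }\ \|u_j\|^2/(2\tau).$$

Then $E\xi\xi^T=WW^T\le I$. By (14) and (15),

$$E\max_j\|e_j(\xi)\|\ge\tau^{-1/2}\sum_j\|u_j\|\,\|e_j(W_j)\|\ge\tau^{-1/2}\operatorname{tr}TW\ge c\sqrt v\,\log m .$$

It remains to bound the entries of $\xi$. Let $\mathbf 1_l$ denote the coordinate vectors. By the Schwarz inequality,

$$(16)\qquad|W_{lj}|\le t_0^{-2}\sum_i\mu_i^2|\psi_i(l)|\,|\phi_i(j)|\le t_0^{-2}\,|T\mathbf 1_l|\,|T^T\mathbf 1_j| .$$

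From (10) we have $L\|e_j\|^2\le(e_j,M_j)\le|y|^2$. Thus (14) gives $|T^T\mathbf 1_j|\le\|u_j\|/\sqrt L$.

For the columns of $T$, first note that $\sum u_j\otimes u_j\le PA_mP$ by (8), so the Gram matrix $G$ of the $u_j$ has norm at most $1/L$. Hence $|B\mathbf 1_l|^2\le\|u_l\|^2/L\le h/L^2$. Repeated bisection of the index set writes $B$ as a sum of $O(\log m)$ matrices, each a direct sum of submatrices of $G$. Therefore $\|B\|\le C(\log m)/L$. Finally, by (8) and (9),

$$|F\mathbf 1_l-\mathbf 1_l|^2=\sum_{l<j\le n}\frac{(g_j,k_l)^2}{(1-h_j)^2}\le2\big((A_l-A_n)k_l,k_l\big)\le2h .$$

It follows that $|T\mathbf 1_l|\le C\sqrt h\,(\log m)/L$. Inserting these bounds in (16), we obtain

$$|\xi_l|\le Cm^{\eta/4}(\log m)\sqrt{hL}\,\sqrt v .$$

Under (B), Lemma 2 makes this at most $\sqrt v$ for large $m$. $\square$

THEOREM 2. *In addition to the standing assumptions, suppose that the decay is regular and that (A) or (B) holds. If the series (11) diverges, then there is a white noise $\varepsilon$ such that*

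$$\sup_n\|z_n(\varepsilon)\|=\infty\qquad\text{almost surely.}$$

*Under (B), the $\varepsilon_j$ can be chosen pairwise independent, with $P(\varepsilon_j=\sigma)=P(\varepsilon_j=-\sigma)=1/2$.*

*Proof.* For $m=Q^r$, let $\alpha$ be the least number with $\alpha\ge\alpha_m$ and $V(\alpha)\le m$. Put

$$v_r=V(\alpha)/m=\min\{1,V(\alpha_m)/m\}.$$

As (12) fails, $\sum r^2v_r=\infty$. If $\alpha>m^{-1/3}$, then $v_r\le m^{-1/3}\sum\lambda_i$. We may therefore discard these $r$, and finitely many others, without making the series converge. Only the remaining $r$ are considered below.

We begin by passing from Tikhonov's filter to a general one. By (7) there is $\delta>0$ such that, for small arguments,

$$\frac d{d\alpha}\big(\alpha^2V(\alpha)\big)=\sum_i\frac{2\alpha\lambda_i^2}{(\lambda_i+\alpha)^3}\ge\frac\alpha4U(\alpha)\ge\delta\alpha V(\alpha).$$

Hence, for any fixed $\Lambda>1$ and large $r$, we have $V(\Lambda\alpha)\ge\Lambda^{\delta-2}V(\alpha)$. The pair $(m,\Lambda\alpha)$ is also admissible for large $r$. Let $\xi$ be the vector which Lemma 4 supplies for this pair.

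For $m<j\le Qm$, let $\Pi_j$ project onto the span of the $\varphi_{ij}$ with $\lambda_{ij}\ge\alpha$, and put $\hat e_j=\Pi_je_j^{\Lambda\alpha}$. Comparing spectral multipliers gives, for every input vector,

$$(17)\qquad\|e_j^{\Lambda\alpha}\|-\frac{Q+1}\Lambda\|e_j^\alpha\|\le\|\hat e_j\|\le\min\big\{\|e_j^\alpha\|,\ c_0^{-1}\|z_j\|\big\}.$$

On the left we used $j\lambda+m\alpha\le(Q+1)m\alpha$ for $\lambda<\alpha$. On the right we used $\alpha_j\le\alpha$ and (4).

Set $X=\max_j\|\hat e_j(\xi)\|$. Lemmas 1 and 4 show that

$$EX\ge\Lambda^{-1}(c\Lambda^{\delta/2}-C)\,r\sqrt{v_r},\qquad EX^2\le Cr^2v_r,$$

with constants independent of $\Lambda$. Fix $\Lambda$ so large that the first bound is positive. The Paley–Zygmund inequality then provides $c_1>0$ with

$$P\big(X\ge c_1r\sqrt{v_r}\big)\ge c_1 .$$

Next we trade probability for size. Choose $R_r\to\infty$ with $1\le R_r\le r$, growing so slowly that $\sum r^2v_r/R_r^2=\infty$. Put $\theta_r=\min\{1,r^2v_r/R_r^2\}$, so that $\theta_r\ge v_r$ and $\sum\theta_r=\infty$. Using an independent coin, let $\zeta=\xi/\sqrt{\theta_r}$ with probability $\theta_r$, and $\zeta=0$ otherwise. Then $\Sigma:=E\zeta\zeta^T\le I$ and

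$$(18)\qquad P\big(\max_j\|\hat e_j(\zeta)\|\ge c_1R_r\big)\ge c_1\theta_r .$$

Under (B), moreover, $|\zeta_j|\le1$.

We now complete $\zeta$ to a symmetric vector $y$ with identity covariance on the block. Under (A), add to $\zeta$ an independent centered Gaussian vector with covariance $I-\Sigma$.

Under (B), toss a fair coin. On heads, let the $y_j$ be signs which, given $\zeta$, are independent with means $\zeta_j/2$. This produces off-diagonal covariances $\Sigma_{jl}/4$. On tails we cancel them by a device of Krivine [6]. Define

$$D_{jj}=1,\qquad D_{jl}=-\sin(\pi\Sigma_{jl}/8)\quad(j\ne l).$$

Every entrywise power of $\Sigma$ has operator norm at most one. Expanding the sine, and using $0\le\Sigma_{jj}\le1$, we get $D\ge(1-\sinh(\pi/8))I>0$. On tails, let $y$ be the vector of signs of a centered Gaussian vector with covariance $D$. Its off-diagonal covariances are

$$\frac2\pi\arcsin D_{jl}=-\Sigma_{jl}/4 .$$

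The mixture therefore consists of uncorrelated fair signs, and such signs are pairwise independent.

Condition on $\zeta$, and in the second construction also on heads. Then $y$ equals $\zeta$ or $\zeta/2$ plus a centered vector $y'$ with covariance at most $I$. Lemma 1 and (17) bound the conditional second moment of $\|\hat e_j(y')\|$ by $C$ for each $j$. Apply Chebyshev's inequality at an index maximizing $\|\hat e_j(\zeta)\|$. For large $r$, (18) gives

$$(19)\qquad P\big(\max_j\|\hat e_j(y)\|\ge c_1R_r/4\big)\ge c_1\theta_r/4 .$$

Finally, construct these vectors independently on the retained blocks $(Q^r,Q^{r+1}]$, and use independent fair signs at all other indices. The resulting sequence $\varepsilon$ is a white noise of the asserted kind.

On block $r$ we have $\hat e_j(\varepsilon)=\hat e_j(y)+\chi_j$, where $\chi_j$ depends only on earlier errors. At least one of $\|\chi_j\pm\hat e_j(y)\|$ is as large as $\|\hat e_j(y)\|$. By the symmetry of $y$ and (19), the event

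$$\max_{Q^r<j\le Q^{r+1}}\|\hat e_j(\varepsilon)\|\ge c_1R_r/4$$

has conditional probability at least $c_1\theta_r/8$, given the earlier errors. Since $\sum\theta_r=\infty$, Lévy's conditional Borel–Cantelli lemma shows that infinitely many of these events occur almost surely. The theorem follows from (17). $\square$

The noise depends on the kernel, the points and the sequence $\alpha_n$. It does not depend on the solution or the filter. Since $\Gamma_n\asymp V(\alpha_n)$ and $\|Ex_n\|\le\|x\|$, the two theorems give the following.

COROLLARY. *Under the standing assumptions, suppose that the decay is regular, that (A) or (B) holds, and that $Ex_n\to x$, which is automatic under (B). Then $x_n\to x$ almost surely for every white noise if and only if (3) holds. If (3) fails, some white noise makes $x_n$ almost surely unbounded. Under (B), both statements remain true when the errors are restricted to pairwise independent fair signs $\pm\sigma$.*

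**4. Illustrations.** Suppose first that $\lambda_i\asymp i^{-p}$ with $p>1$, and that (5) holds. For Tikhonov regularization, (3) becomes

$$\sum_n\alpha_n^{-(p+1)/p}\,n^{-2}\log^2n<\infty .$$

The choice $\alpha_n^{-1}\asymp(n/\log^\beta n)^{p/(p+1)}$ satisfies (2) for every $\beta>0$, and satisfies (3) exactly when $\beta>3$. The same holds for Landweber iteration, with the number of steps in place of $\alpha_n^{-1}$.

One may also truncate after a prescribed number $J_n\le n$ of singular components, where $J_n$ is nondecreasing and tends to infinity. Assume that the lower inequality in (5) holds at $i=J_n$, as it does in [4]. All components with $\lambda_{in}\ge2b\lambda_{J_n}$ are then kept, and none with $\lambda_{in}<a\lambda_{J_n}$. The norm of the propagated error lies between those for the two corresponding spectral truncations. The exact condition is consequently

$$\sum_nJ_n^{p+1}\,n^{-2}\log^2n<\infty .$$

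For a concrete instance, take

$$k(s,t)=\sum_{l\in\mathbb Z}(1+|l|)^{-p/2}e^{2\pi\mathrm il(s-t)},\qquad p>2,$$

sampled along the van der Corput sequence $0,\frac12,\frac14,\frac34,\dots$. Condition (B) holds. On an equally spaced grid of $q$ points, the Gram matrix of the $k_j$ is circulant, with ordered eigenvalues comparable to $qi^{-p}$. If $q$ is a power of two and $q/2\le n\le q$, the first $n$ points contain the grid of size $q/2$ and lie in the grid of size $q$. Interlacing gives $\lambda_{in}\asymp i^{-p}$ for all $i\le n$.

The gap between (2) and (3) is here a gap between full and pairwise independence. The map $y\mapsto z_n(y)$ has norm at most $C(n\alpha_n)^{-1/2}$. For fully independent signs, the concentration inequality for Rademacher sums [10, Theorem 4.7] therefore gives

$$P\big(\|z_n\|>\operatorname{median}\|z_n\|+t\big)\le2\exp(-cn\alpha_nt^2).$$

Under (2) the median tends to zero by Lemma 1, and $n\alpha_n\ge n^{1/(p+1)}$ for large $n$. So for $0<\beta\le3$, the approximations in this example converge almost surely under independent signs. Under suitable pairwise independent signs they are almost surely unbounded, although the two noises give the same mean square error at every $n$.

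Finally, consider harmonic continuation in the disk, with the Poisson kernel

$$k(s,t)=\sum_{l\in\mathbb Z}\rho^{|l|}e^{2\pi\mathrm il(s-t)},\qquad0<\rho<1 .$$

Here $\lambda_i\asymp\rho^i$. Every sequence of points with discrepancy $O(n^{-\gamma})$, $\gamma>0$, satisfies (B), and it also satisfies (5). For the upper inequality, removing the $2l-1$ frequencies of modulus less than $l$ leaves a compression of $S_n/n$ with trace $O(\rho^{2l})$. Thus $\lambda_{2l,n}\le C\rho^{2l}$. For the lower inequality, the eigenvalues $\lambda_i\ge n^{-2}$ involve only frequencies of size $O(\log n)$. By Koksma's inequality, the discrete Gram matrix of these exponentials differs from the identity by $O(n^{-\gamma}\log^2n)$ in norm, and the minimax principle applies.

For this problem (2) reads $\alpha_n^{-1}=o(n)$. Almost sure convergence for every white noise, or merely for every sequence of pairwise independent fair signs, holds exactly when

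$$\sum_n\frac{\log^2n}{n^2\alpha_n}<\infty .$$

**References**

1. N. BISSANTZ, T. HOHAGE, A. MUNK & F. RUYMGAART, "Convergence rates of general regularization methods for statistical inverse problems and applications," *SIAM J. Numer. Anal.*, v. 45, 2007, pp. 2610–2636.

2. G. BLANCHARD & N. MÜCKE, "Optimal rates for regularization of statistical inverse learning problems," *Found. Comput. Math.*, v. 18, 2018, pp. 971–1013.

3. I. C. GOHBERG & M. G. KREIN, *Theory and Applications of Volterra Operators in Hilbert Space*, Amer. Math. Soc., Providence, R.I., 1970.

4. C. W. GROETSCH & C. R. VOGEL, "Asymptotic theory of filtering for linear operator equations with discrete noisy data," *Math. Comp.*, v. 49, 1987, pp. 499–506.

5. B. S. KASHIN & A. A. SAAKYAN, *Orthogonal Series*, Amer. Math. Soc., Providence, R.I., 1989.

6. J.-L. KRIVINE, "Constantes de Grothendieck et fonctions de type positif sur les sphères," *Adv. in Math.*, v. 31, 1979, pp. 16–30.

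7. S. KWAPIEŃ & A. PEŁCZYŃSKI, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, v. 34, 1970, pp. 43–68.

8. T. L. LAI, H. ROBBINS & C. Z. WEI, "Strong consistency of least squares estimates in multiple regression II," *J. Multivariate Anal.*, v. 9, 1979, pp. 343–361.

9. T. L. LAI & C. Z. WEI, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, v. 10, 1982, pp. 154–166.

10. M. LEDOUX & M. TALAGRAND, *Probability in Banach Spaces*, Springer-Verlag, Berlin, 1991.

11. M. MOLLENHAUER, N. MÜCKE, D. MEUNIER & A. GRETTON, *Regularized Least Squares Learning with Heavy-Tailed Noise Is Minimax Optimal*, arXiv:2505.14214, 2025.

12. G. WAHBA, "Practical approximate solutions to linear operator equations when the data are noisy," *SIAM J. Numer. Anal.*, v. 14, 1977, pp. 651–667.
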